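# Personalized Dose Finding with Repeated Dosing: Minimax Exponents in a Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a linear individualized dose rule with $d$ coefficients can be learned when each of $n$ patients is seen at $m\ge2$ doses. Each patient has efficacy and toxicity thresholds that stay fixed between visits, the dose-response curves given the covariates are Lipschitz, and responses are read with independent errors of known distribution on a finite scale. In this model we determine the minimax regret up to a factor $n^{o(1)}$, both when a patient's doses are preplanned and when they are titrated to that patient's readings. For binary readings with error rate $0<\eta\le0.29$, the regret under titration is $(d/n)^{1/2}+\{d/(n\Lambda^m)\}^{1/3}$ up to logarithms, where $\Lambda=2(1-\eta)^{3/2}\eta^{-1/2}$. Each visit therefore multiplies the effective sample size by $\Lambda$ until the root-$n$ rate is reached. Preplanned doses give a strictly smaller factor, and adapting across patients improves neither exponent.

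**Keywords:** Individualized dose rule; Minimax regret; Outcome weighted learning; Titration

## 1. Introduction

Qian (2016) closed a discussion of Chen, Zeng, and Kosorok (2016; hereafter, CZK) by asking how learning methods should use two kinds of data. In the first, doses depend on the outcomes of earlier patients. In the second, one patient's dose is adjusted several times according to that patient's response. We answer both questions, at the level of minimax exponents, in a model with patient-specific thresholds.

CZK and Qian estimate an individualized dose rule (IDR) from one dose per patient by smoothing its value with a kernel; see also Kallus and Zhou (2018). Under a Lipschitz condition, one dose per patient leads to regret of order $n^{-1/3}$, up to logarithms (Kleinberg 2004; Krishnamurthy et al. 2020). For binary treatments the rate is $n^{-1/2}$. Nguyen et al. (2020) extended outcome weighted learning to crossover trials with two treatments. Kallus and Uehara (2020) studied multistage rules with continuous actions, which is a different target from ours. We are not aware of earlier minimax rates for an IDR as a function of the number of doses per patient.

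We use the latent tolerance model of dose finding (e.g., O'Quigley, Paoletti, and Maccario 2002), with no carryover and with reading errors of known distribution. Theorem 1 gives the minimax regret up to a factor $n^{o(1)}$ for every $m\ge2$. The exponent moves from $1/3$ to $1/2$ as $m$ grows on the scale of $\log n$. Theorem 5 makes this explicit for binary readings. At a 10% error rate and fixed $d$, the exponent $1/2$ requires about $0.30\log n$ visits with titration and $0.57\log n$ without it. Locating each patient's threshold to within $n^{-1/2}$ would take about $1.36\log n$ visits.

Several ingredients come from other fields. Sampling differences at dyadic scales is the idea of multilevel Monte Carlo (Heinrich 1998). The value of two nearby observations on one subject is known in interval censoring (Groeneboom and Wellner 1992) and in convex optimization (Duchi et al. 2015). Our search step is the scheme of Horstein (1963), run for an altered error distribution as in the theory of coding above capacity (Dueck and Körner 1979). The closest analogue of our exponential gain is in distribution estimation, where $m$ noiseless bits per subject can be worth a factor $2^m$ (Barnes, Han, and Özgür 2020). In our problem the bits are noisy and can only compare a dose with a threshold.

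## 2. Preliminaries

A patient has covariates $\mathbf X$, an efficacy threshold $\Theta_1$, and a toxicity threshold $\Theta_2$. The reward at dose $a\in[0,1]$ is
$$R(a)=1\{\Theta_1\le a\}-1\{\Theta_2\le a\}.$$
We recode thresholds at or below $0$ as $-\infty$, and those above $1$ as $+\infty$. Write $F_o(a|\mathbf x)=P(\Theta_o\le a|\mathbf X=\mathbf x)$ for $o=1,2$, and $Q(\mathbf x,a)=F_1(a|\mathbf x)-F_2(a|\mathbf x)$. The value of an IDR $f$ is $\mathcal V(f)=E[Q(\mathbf X,f(\mathbf X))]$.

Let $L(\mathbf x)$ be the larger of the Lipschitz constants of $F_1(\cdot|\mathbf x)$ and $F_2(\cdot|\mathbf x)$ on $[0,1]$. For a fixed $L_0\ge1$, we assume
$$E[L(\mathbf X)]\le L_0.\tag{1}$$
This is condition (3) of Qian (2016), applied to each outcome. The law of $(\mathbf X,\Theta_1,\Theta_2)$ is otherwise unrestricted.

A trial enrolls $n$ iid patients and sees each at most $m$ times. A visit at dose $a$ gives one reading for each outcome. Given the patient and everything observed earlier, the two readings are independent. The reading for outcome $o$ has distribution $g_Y$, where $Y=1\{\Theta_o\le a\}$ is the true response. Here $g_0\ne g_1$ are known, strictly positive probability mass functions on a finite set $\mathcal Z$.

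In a *preplanned* trial, all of a patient's doses are chosen before that patient's first visit. In a *titration* trial, they may also depend on the patient's earlier readings. In both, doses may depend on covariates, on external randomization, and on all data from earlier patients.

Let $\Phi$ be a vector of $d$ linearly independent basis functions, and let $\mathcal F$ consist of the rules $\Phi(\mathbf x)^\top\boldsymbol\beta$ clipped to $[0,1]$. The minimax regret is
$$\mathcal R=\inf\,\sup\,E\Big[\sup_{f\in\mathcal F}\mathcal V(f)-\mathcal V(\hat f)\Big].$$
The infimum is over trials and estimators $\hat f$, and the outer supremum is over laws satisfying (1). We write $\mathcal R_{\rm pre}$ and $\mathcal R_{\rm tit}$ for the two kinds of trial. Throughout, $N=n/d\ge2$, and $C$ denotes a constant depending only on $(g_0,g_1,L_0)$ that may change from line to line. A constant $C_\gamma$ may also depend on $\gamma$.

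For a distribution $\mu$ of $(Y,Z)$ on $\{0,1\}\times\mathcal Z$, let $H$ denote entropy and define
$$I(\mu)=H(Z)-H(Z|Y),\qquad D(\mu)=E_\mu\log\frac{\mu(Z|Y)}{g_Y(Z)},\qquad S(\mu)=\min_{y\in\{0,1\}}E_\mu\log\frac{g_Y(Z)}{g_y(Z)}.$$
These are continuous in $\mu$, and $I,D\ge0$. For $0<\phi\le1$, put
$$G_{\rm pre}(\phi)=\max_\mu\ e^{-mD(\mu)}\min\{1,\phi e^{mS(\mu)}\},$$
$$G_{\rm tit}(\phi)=\max_\mu\ \min\{e^{mI(\mu)},1/\phi\}\,e^{-mD(\mu)}\min\{1,\phi e^{mS(\mu)}\}.$$
With either subscript, define
$$\epsilon=\sup_{0<\phi\le1}\min\big\{\phi,\ [NG(\phi)]^{-1/2}\big\}.\tag{2}$$

**Theorem 1.** *In the above model, for all $m\ge2$, $n\ge2d$, and $\gamma>0$,*
$$C^{-1}(\log n)^{-C}\epsilon_{\rm pre}\le\mathcal R_{\rm pre}\le C(\log n)^C\epsilon_{\rm pre},$$
$$C^{-1}(\log n)^{-C}\epsilon_{\rm tit}\le\mathcal R_{\rm tit}\le C_\gamma N^\gamma(\log n)^2\epsilon_{\rm tit}.$$
*The upper bounds are attained by trials that do not adapt across patients.*

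**Proof**—The upper bounds are Theorem 3, and the lower bounds are Theorem 4. ∎

**Remarks**

1. Suppose we test whether a threshold lies in a given interval of length $\phi$, and accept when the presumed responses and the readings have empirical distribution $\mu$. A patient inside the interval is accepted with probability about $e^{-mD}$. For a patient outside, this probability is multiplied by at most $e^{-mS}$. Titration can run the test for about $e^{mI}$ intervals at once, and there are only $1/\phi$ intervals to test.

2. Let $\mu^*(y,z)=g_y(z)/2$, so that $D(\mu^*)=0$ and $S(\mu^*)>0$. Then $G(\phi)\ge\min\{1,\phi e^{mS(\mu^*)}\}$ and $G(1)=1$. Hence $N^{-1/2}\le\epsilon\le N^{-1/3}$, and
$$\epsilon=N^{-1/2}\quad\text{whenever}\quad m\ge m^*\triangleq\frac{\log N}{2S(\mu^*)}.\tag{3}$$
Since $G(\phi)\le\phi e^{Cm}$, the order of $\epsilon$ is $N^{-1/3}$ when $m$ is fixed.

The *type* of a sequence is its empirical distribution. We use three standard facts about sequences of length $k$ from an alphabet of size $s$ (Cover and Thomas 2006, sec. 11.1). There are at most $(k+1)^s$ types. At most $e^{kH(\nu)}$ sequences have type $\nu$. A sample of $k$ independent draws from $g$ has type $\nu$ with probability at least $(k+1)^{-s}e^{-k\,\mathrm{KL}(\nu\|g)}$.

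## 3. Learning IDR from Screened Intervals

In this section we reduce the problem to screening for one threshold $\Theta$. A *cell* of level $j\ge1$ is an interval $(i2^{-j},(i+1)2^{-j}]\subset(0,1]$. A *screening* of level $j$ uses at most $m-2$ visits, at doses that are multiples of $2^{-j}$. It looks only at the readings of the outcome in question, may randomize, and ends by nominating one cell $\hat c$ or none. The probability
$$\pi_c=P(\hat c=c\,|\,\Theta\in c)$$
is known, because all thresholds in $c$ give the same true responses at these doses.

Fix $\epsilon\in[N^{-1/2},1)$, and let $J$ be the largest integer with $2^{-J}>\epsilon$. For $a\in[0,1]$, let $a_j$ be the largest multiple of $2^{-j}$ that is at most $a$ and less than $1$. Then $a_0=0$, and $(a_{j-1},a_j]$ is either empty or a cell of level $j$. For a cell $c$ of level $j$, the set $\mathcal A(c)=\{a:(a_{j-1},a_j]=c\}$ is an interval, possibly empty.

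Choose $z_0$ with $g_0(z_0)\ne g_1(z_0)$, and convert a reading $Z$ to
$$\tilde Y=\frac{1\{Z=z_0\}-g_0(z_0)}{g_1(z_0)-g_0(z_0)}.$$
This is bounded, and its conditional mean is the true response.

Assign each patient uniformly at random to an outcome $o\in\{1,2\}$ and a level $j\in\{0,\dots,J\}$. Let $w=2(J+1)$ if $o=1$, and $w=-2(J+1)$ if $o=2$. Using the readings of outcome $o$, form a weight $W$ and an interval $\mathcal A$ as follows.

- If $j=0$, give dose $0$ and set $W=w\tilde Y$ and $\mathcal A=[0,1]$.
- If $j\ge1$, run the screening of level $j$. If no cell is nominated, set $W=0$ and $\mathcal A=\emptyset$. Otherwise take new readings $\tilde Y^-$ and $\tilde Y^+$ at the left and right endpoints of $\hat c$, and set $W=w(1-\tilde Y^-)\tilde Y^+/\pi_{\hat c}$ and $\mathcal A=\mathcal A(\hat c)$.

The estimate $\hat f$ maximizes
$$\hat{\mathcal V}(f)=\frac1n\sum_{i=1}^nW_i\,1\{f(\mathbf X_i)\in\mathcal A_i\}\tag{4}$$
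over $\mathcal F$. This is the indicator criterion of CZK, with signed weights and a separate bandwidth for each patient.

**Theorem 2.** *Suppose (1) holds. Suppose also that, for some $B\ge1$, both outcomes, and every cell $c$ of levels $1,\dots,J$,*
$$\frac1{\pi_c}\le BN\epsilon,\qquad\frac{P(\hat c=c|\mathbf X)}{\pi_c^2}\le B\{1+L(\mathbf X)\}N\epsilon^2.\tag{5}$$
*Then the expected regret of $\hat f$ is at most $CB\epsilon(\log n)^2$.*

**Proof**—Given the patient and the screening, $(1-\tilde Y^-)\tilde Y^+$ has mean $1\{\Theta\in\hat c\}$. Therefore
$$E\big[1\{\hat c=c\}(1-\tilde Y^-)\tilde Y^+/\pi_c\,\big|\,\mathbf X,\Theta\big]=1\{\Theta\in c\}.$$
Summing over levels and outcomes gives $E[W1\{a\in\mathcal A\}|\mathbf X]=Q(\mathbf X,a_J)$. Since $|a-a_J|\le2^{-J}\le2\epsilon$, condition (1) yields
$$|E\hat{\mathcal V}(f)-\mathcal V(f)|\le4L_0\epsilon\quad\text{for every }f.$$

Let $h_f=W1\{f(\mathbf X)\in\mathcal A\}$. Given $\mathbf X$, at most one cell of each level contributes to $h_f$. Also $J+1\le C\log n$ and $N\epsilon^2\ge1$. It follows from (5) that
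$$|h_f|\le M\triangleq CBN\epsilon\log n,\qquad Eh_f^2\le\sigma^2\triangleq CBN\epsilon^2(\log n)^2.$$

On the sample, the values of $h_f$ are determined by the signs of at most $2n$ affine functions of $\boldsymbol\beta$. They therefore form at most $(4n+1)^d$ distinct vectors. Let $\Delta=E\sup_f|n^{-1}\sum_i\xi_ih_{f,i}|$, where the $\xi_i$ are independent random signs. The maximal inequality for finite classes, followed by symmetrization and contraction (Boucheron, Lugosi, and Massart 2013), gives
$$\Delta^2\le\frac{C\log n}N\,E\sup_f\frac1n\sum_ih_{f,i}^2\le\frac{C\log n}N(\sigma^2+8M\Delta).$$
Thus $\Delta\le C\{\sigma(\log n/N)^{1/2}+M\log n/N\}\le CB\epsilon(\log n)^2$. By symmetrization, $E\sup_f|\hat{\mathcal V}(f)-\mathcal V(f)|\le2\Delta+4L_0\epsilon$. The expected regret is at most twice this. ∎

## 4. Screening Designs

We now construct screenings that satisfy (5). They are built from a test and a search step.

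The *endpoint test* of a cell $c$, with $k\le m$ visits and target $\mu$, is as follows. Round $\mu$ to a type $\nu$ with denominator $k$, changing each entry by at most $1/k$. Give the left endpoint of $c$ at $k\nu(Y=0)$ visits, labeled $0$, and the right endpoint at the remaining visits, labeled $1$. The test passes if the labels and readings have joint type $\nu$. For $k=0$ it always passes.

If $\Theta\in c$, the labels are the true responses. If $\Theta\notin c$, all true responses are equal, so the probability of each passing sequence is multiplied by at most $e^{-kS(\nu)}$. Rounding changes $kD$ by $O(\log(k+1))$ and $kS$ by $O(1)$. Hence the pass probability $q$ for $\Theta\in c$ satisfies
$$q\ge C^{-1}m^{-C}e^{-kD(\mu)},\qquad P(\text{pass}\,|\,\Theta)\le Cq\,e^{-kS(\mu)}\ \text{ for }\Theta\notin c.\tag{6}$$

**Lemma 1.** *Given $\gamma,\gamma_0>0$, there is an integer $k$ with the following property. Suppose $\mu$ has all entries at least $\gamma_0$ and $I(\mu)\ge\gamma$. Then an interval can be divided into $K$ equal parts and searched by a titration plan with $k$ visits, at endpoints of the parts, which either stops or selects a part from a fixed set $\mathcal G$. Each part in $\mathcal G$ is selected with probability $p$ if it contains $\Theta$, and with probability at most $p\omega$ if $\Theta$ is outside the interval. Here*
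$$K\le e^{k(I+\gamma)},\qquad|\mathcal G|\ge e^{k(I-\gamma)},\qquad p\ge e^{-k(D+\gamma)},\qquad\omega=e^{-k(S-\gamma)},$$
*with $I,D,S$ evaluated at $\mu$.*

**Proof**—Rescale the interval to $(0,1]$, and let $\tau=\mu(Y=1)$. Start with the uniform density. At each visit, give the $\tau$-quantile of the current density as the dose. After reading $z$, multiply the density by $\mu(z|1)/\mu(z)$ to the left of the dose and by $\mu(z|0)/\mu(z)$ to the right. The result is again a probability density.

To analyze this plan, consider an auxiliary model in which $\Theta$ is uniform and readings follow $\mu(z|y)$. In that model the current density is the posterior density of $\Theta$, so the readings are iid with distribution $\mu(z)$. All error terms below are uniform in $\mu$ as $k\to\infty$.

Let $\hat\mu$ be the joint type of the true responses and readings. Chebyshev's inequality, applied to martingale differences, gives
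$$\hat\mu(y,z)=\hat\mu(y)\mu(z|y)+O_P(k^{-1/2}),\qquad\hat\mu(z)=\mu(z)+O_P(k^{-1/2}).$$
Summing the first relation over $y$ shows that $\{\hat\mu(Y=1)-\tau\}\{\mu(z|1)-\mu(z|0)\}=O_P(k^{-1/2})$. Since $I\ge\gamma$, the second factor is bounded away from zero for some $z$. Thus $\hat\mu=\mu+O_P(k^{-1/2})$.

Call a threshold and a reading sequence *typical* if every entry of $\hat\mu$ is within $k^{-1/3}$ of that of $\mu$. For large $k$ this event has probability at least $1/2$. For a typical pair, the final density at the threshold is $e^{kI+o(k)}$. The auxiliary likelihood of the readings is $e^{-kH+o(k)}$, where $H=H(Z|Y)$.

Given the readings, at most $k$ parts contain a dose in their interior. The posterior probability that the threshold is typical and lies in one of those parts is at most $ke^{kI+o(k)}/K$. Choose $K=e^{kI+o(k)}$ to make this at most $1/4$. On each remaining part, which we call *uncut*, the true responses are constant.

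The typical pairs consisting of a reading sequence and an uncut part now have total probability at least $1/4$. There are therefore at least $Ke^{kH-o(k)}$ of them. Each reading sequence occurs in at most $e^{o(k)}$ pairs, since its final density integrates to one. Keep one pair for each sequence that occurs; at least $Ke^{kH-o(k)}$ pairs remain. Each part occurs in at most $e^{kH+o(k)}$ pairs, since its auxiliary likelihoods sum to one. Let $\mathcal G$ be the set of parts that occur at least half as often as the average part. Then $|\mathcal G|\ge Ke^{-o(k)}$, and each member of $\mathcal G$ is paired with at least $e^{kH-o(k)}$ sequences.

In the actual trial, compute the doses from the readings as above, and round them down to endpoints of parts before giving them. This does not change the true responses on an uncut part. Select a part in $\mathcal G$ when the observed sequence is paired with it, and otherwise stop.

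If $\Theta$ lies in that part, each sequence paired with it has actual probability $e^{-k(H+D)+o(k)}$. The part is thus selected with probability at least $e^{-kD-o(k)}$. If $\Theta$ is outside the interval, all true responses are equal, and the probability of each such sequence is multiplied by at most $e^{-kS+o(k)}$. Finally, discard selections at random so that all parts in $\mathcal G$ have the same probability $p$ of correct selection, namely the smallest one. The claimed bounds hold for large $k$. ∎

The search starts from a *random window* of $v\le2^j$ cells. Extend the level-$j$ grid to the real line, and choose uniformly among the $2^j+v-1\le2^{j+1}$ runs of $v$ consecutive cells that meet $(0,1]$. Each cell of $(0,1]$ then occupies each position in exactly one window. Doses outside $[0,1]$ are replaced by the nearer endpoint. By our recoding of thresholds, this changes no true response. Cells outside $(0,1]$ are never nominated.

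**Theorem 3.** *For $m\ge2$, the estimator (4), with suitable screenings, attains the two upper bounds of Theorem 1.*

**Proof**—By (3), we may leave visits unused and assume $m\le C\log N$. Apply Theorem 2 with $\epsilon$ from (2). Fix a level $j$ with $1\le j\le J$, and put $\phi=2^{-j}$ and $L=L(\mathbf X)$. Since $\phi>\epsilon$, definition (2) gives
$$1/G(\phi)\le N\epsilon^2,\qquad1/\{\phi G(\phi)\}\le N\epsilon.\tag{7}$$

*Preplanned doses.* Let $\mu$ attain $G_{\rm pre}(\phi)$. Draw a cell uniformly, and nominate it if it passes the endpoint test with $m-2$ visits. The last two visits use the same endpoints, so all doses are known in advance. By (6),
$$\pi_c=\phi q,\qquad P(\hat c=c|\mathbf X)\le\pi_c(Ce^{-mS}+L\phi).$$
Hence $1/\pi_c\le Cm^C/\{\phi G_{\rm pre}(\phi)\}$ and $P(\hat c=c|\mathbf X)/\pi_c^2\le Cm^C(1+L)/G_{\rm pre}(\phi)$. By (7), condition (5) holds with $B=Cm^C$.

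*Titration.* Take a maximizer for $G_{\rm tit}(\phi)$ and mix it with a small amount of the uniform distribution. By uniform continuity, we obtain $\mu$ whose entries are at least some $\gamma_0=\gamma_0(\gamma)>0$, while $I,D,S$ change by at most $\gamma$. Thus
$$G_{\rm tit}(\phi)\le e^{3\gamma m}\min\{e^{mI},1/\phi\}\,e^{-mD}\min\{1,\phi e^{mS}\}.\tag{8}$$
If $I<\gamma$, set $r=0$. Otherwise take the plan of Lemma 1, and let $r$ be the largest integer with $rk\le m-2$ and $K^r\le1/\phi$. In the second case, either $(r+1)k>m-2$ or $(r+1)k(I+\gamma)>\log(1/\phi)$. In every case,
$$|\mathcal G|^r\ge C_\gamma^{-1}e^{-2\gamma m}\min\{e^{mI},1/\phi\}.$$

Draw a random window of $K^r$ cells. Apply the plan $r$ times, first to the window and then to each selected part in turn. If the search does not stop, it ends at a cell. Nominate that cell if it passes the endpoint test with the remaining $m-2-rk$ visits. A given cell can be reached from $|\mathcal G|^r$ windows, so
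$$\pi_c\ge\frac\phi2|\mathcal G|^rp^rq\ge C_\gamma^{-1}m^{-C}e^{-3\gamma m}\,\phi\min\{e^{mI},1/\phi\}\,e^{-mD}.\tag{9}$$

Fix one of these windows, and let $c_0\supset c_1\supset\dots\supset c_r=c$ be the intervals on the path to $c$. Put $\omega'=Ce^{-(m-rk)S}$. Given $\Theta$, the probability of nominating $c$ is

- $p^rq$ if $\Theta\in c$;
- at most $p^{r-1}\omega^{r-i}q\omega'$ if $\Theta\in c_{i-1}\setminus c_i$;
- at most $p^r\omega^rq\omega'$ if $\Theta\notin c_0$.

In the second case we have bounded the probability of the $i$th selection by one. Since $P(\Theta\in c_i|\mathbf X)\le L\phi K^{r-i}$, averaging over windows gives
$$\frac{P(\hat c=c|\mathbf X)}{\pi_c}\le L\phi+\omega'\Big\{\omega^r+L\phi\frac Kp\sum_{i=1}^r(K\omega)^{r-i}\Big\}.$$
Here $K/p\le C_\gamma$. Because $\phi K^r\le1$, we also have $\phi(K\omega)^{r-i}\le\max\{\phi,\omega^r\}$. Moreover, $\omega'\omega^r\le Ce^{\gamma m-mS}$, and $\omega'\phi\le C\max\{\phi,e^{-mS}\}$ for either sign of $S$. Therefore
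$$\frac{P(\hat c=c|\mathbf X)}{\pi_c}\le C_\gamma\,m\,e^{\gamma m}(1+L)\frac{\phi}{\min\{1,\phi e^{mS}\}}.\tag{10}$$
Combining (7)–(10) gives (5) with $B=C_\gamma m^Ce^{7\gamma m}$. Since $m\le C\log N$ and $\gamma$ is arbitrary, Theorem 2 gives the result. ∎

## 5. A Lower Bound

We hide a bump in the dose-response curve, as in Kleinberg (2004). The main step is to bound the information about its position that one patient can supply. For this we include patients who respond at every dose and patients who respond at none, since their reading errors can imitate any other patient.

**Theorem 4.** *For every $m\ge1$ and either kind of trial, $\mathcal R\ge C^{-1}(\log n)^{-C}\epsilon$. This holds even when the optimal IDR is known to belong to $\mathcal F$.*

**Proof**—Let $\mathbf X$ be uniform on $d$ points at which the vectors $\Phi(\mathbf x)$ are linearly independent. Rules in $\mathcal F$ can take arbitrary values in $[0,1]$ at these points.

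Call the *baseline* law the one with mass $1/4$ at each of $\pm\infty$ and density $1/2$ on $(0,1]$. Let $\Theta_2$ have this law, independently of $(\mathbf X,\Theta_1)$. Divide $(0,1]$ into $K\ge4$ equal intervals $U_1,\dots,U_K$, and fix $\alpha\in(0,1]$. Let $b_l$ be the tent function on $U_l$ with slopes $\pm\alpha/4$ and height $\alpha/(8K)$. At each covariate point, independently draw $l$ uniformly and set
$$F_1(a|\mathbf x)=\tfrac14+\tfrac a2+b_l(a).$$
Then (1) holds and $Q(\mathbf x,\cdot)=b_l$.

*Reduction to one patient.* Fix a point $\mathbf x$ and the indices at all other points. Let $\mathbb P_l$ be the law of the data when the index at $\mathbf x$ is $l$. Let $\mathbb P_0$ be the law when $\Theta_1$ has the baseline law at $\mathbf x$.

We may include in the data all external randomization, the toxicity thresholds, and the randomness that generates toxicity readings. Given these and the data of earlier patients, each dose is a deterministic function of the current patient's previous efficacy readings. For such a plan, let $p_l(\mathbf z)$ be the probability of the sequence $\mathbf z\in\mathcal Z^m$, adding dummy visits if needed. The threshold laws have likelihood ratio within $\alpha/2$ of one, so $|p_l-p_0|\le\alpha p_0/2$. Hence
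$$\mathrm{KL}(p_0\|p_l)\le\sum_{\mathbf z}\frac{(p_l-p_0)^2}{p_l}\le2\chi_l,\qquad\chi_l\triangleq\sum_{\mathbf z}\frac{(p_l-p_0)^2}{p_0}.$$

Suppose that every allowed plan satisfies
$$\frac{2N}K\sum_l\chi_l\le\frac18.\tag{11}$$
The expected number of patients at $\mathbf x$ is $N$, so the chain rule gives $K^{-1}\sum_l\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le1/8$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_l\mathbb P_l\{\hat f(\mathbf x)\in U_l\}\le\frac1K+\frac14\le\frac12.$$
Averaging over $\mathbf x$ and the other indices shows that (11) implies $\mathcal R\ge\alpha/(16K)$.

Since $\chi_l\le\alpha^2/4$, condition (11) holds with $K=4$ and $\alpha=N^{-1/2}/2$. Thus $\mathcal R\ge N^{-1/2}/128$. By (3), it remains to treat $m<m^*$.

*The information in one patient.* Let $\ell(\mathbf z,u)$ be the probability of $\mathbf z$ when $\Theta_1=u$. Then
$$p_l(\mathbf z)-p_0(\mathbf z)=\int_{U_l}\ell(\mathbf z,u)\,b_l'(u)\,du.$$
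This is zero unless a dose given along $\mathbf z$ lies in the interior of $U_l$. Let $\mathcal K(\mathbf z)$ be the set of such indices $l$. It has at most $m$ elements, and for preplanned doses it does not depend on $\mathbf z$.

The true responses at $u$ and the readings $\mathbf z$ have a joint type $\nu(\mathbf z,u)$, which takes at most $T=(m+1)^{2|\mathcal Z|}$ values. When this type equals $\nu$,
$$\ell(\mathbf z,u)=\ell_\nu\triangleq e^{-m\{H_\nu(Z|Y)+D(\nu)\}}.$$
Define
$$t_\nu(\mathbf z,l)=\int_{U_l}\ell(\mathbf z,u)1\{\nu(\mathbf z,u)=\nu\}\,du\le\ell_\nu/K.$$
The continuous part of the baseline law gives $p_0(\mathbf z)\ge t_\nu/2$. When $t_\nu>0$, its two atoms give $p_0(\mathbf z)\ge\ell_\nu e^{-mS(\nu)}/4$. Therefore
$$t_\nu(\mathbf z,l)/p_0(\mathbf z)\le4\min\{1,e^{mS(\nu)}/K\}.$$
Also $|p_l-p_0|\le(\alpha/4)\sum_\nu t_\nu$. By the Cauchy–Schwarz inequality,
$$\sum_l\chi_l\le\frac{\alpha^2T}4\sum_\nu\min\{1,e^{mS(\nu)}/K\}\,M_\nu,\qquad M_\nu\triangleq\sum_{\mathbf z}\sum_{l\in\mathcal K(\mathbf z)}t_\nu(\mathbf z,l).\tag{12}$$

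Now fix $u$. On sequences of type $\nu$, the likelihood $\ell(\mathbf z,u)$ equals $e^{-mD(\nu)}$ times the likelihood under the same plan with reading distribution $\nu(z|y)$. The latter sums to at most one, so
$$\sum_{\mathbf z}\ell(\mathbf z,u)1\{\nu(\mathbf z,u)=\nu\}\le e^{-mD(\nu)}.$$
Integrating over $u$ gives $M_\nu\le e^{-mD(\nu)}$ for every plan, and $M_\nu\le(m/K)e^{-mD(\nu)}$ for preplanned doses. In addition, at most $e^{mH_\nu(Z)}$ reading sequences are compatible with $\nu$. Hence every plan satisfies
$$M_\nu\le e^{mH_\nu(Z)}\,m\ell_\nu/K=(m/K)e^{m\{I(\nu)-D(\nu)\}}.$$
Substituting these bounds in (12) gives, for either kind of trial,
$$\sum_l\chi_l\le\frac{\alpha^2T^2m}{4K}\,G(1/K).$$

Thus (11) holds for $\alpha=\min\{1,K/(2T\sqrt{mNG(1/K)})\}$, and
$$\mathcal R\ge\frac1{16}\min\Big\{\frac1K,\ \frac1{2T\sqrt{mNG(1/K)}}\Big\}.$$
Given $\phi\in(0,1]$, take $K=\lceil4/\phi\rceil$. Then $\phi/5\le1/K\le\phi$, which implies $G(1/K)\le5G(\phi)$. Taking the supremum over $\phi$ gives $\mathcal R\ge\epsilon/(CT\sqrt m)$. The result follows because $m\le C\log N$. ∎

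## 6. Binary Readings

Suppose each reading equals the true response except for an error of probability $\eta\in(0,1/2)$. Define
$$\kappa=\sqrt{\eta(1-\eta)},\qquad\Lambda=\frac{2(1-\eta)^2}\kappa,\qquad\lambda(\theta)=\frac{\eta^{1+\theta}+(1-\eta)^{1+\theta}}{\kappa^\theta},\qquad\delta=(1-2\eta)\log\frac{1-\eta}\eta.$$

**Theorem 5.** *Let $m\ge2$.*

*(i) If $\eta\le1-2^{-1/2}\approx0.293$, then $\mathcal R_{\rm tit}$ is within a factor $C(\log n)^C$ of*
$$N^{-1/2}+(N\Lambda^m)^{-1/3}.$$

*(ii) For every $\eta\in(0,1/2)$ and $\theta\in[0,1]$, we have $\epsilon_{\rm pre}\ge\{N\lambda(\theta)^m\}^{-1/(2+\theta)}$. If $m\ge\delta^{-1}\log N$, then $\epsilon_{\rm pre}=N^{-1/2}$. If $m\le\rho\log N$ with $\rho<1/\delta$, then $\epsilon_{\rm pre}\ge N^{\gamma-1/2}$ for some $\gamma>0$ depending only on $\rho$ and $\eta$.*

**Proof**—Since $g_0(z)g_1(z)=\kappa^2$, bounding the minimum in $S$ by the average gives
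$$S(\mu)\le E_\mu\log\{g_Y(Z)/\kappa\}.\tag{13}$$
Also $I-D=H(Z)+E_\mu\log g_Y(Z)\le\log\{2(1-\eta)\}$. Hence $I-D+S\le\log\Lambda$, and $G_{\rm tit}(\phi)\le\phi\Lambda^m$. Taking $\phi=(N\Lambda^m)^{-1/3}$ in (2) shows that $\epsilon_{\rm tit}\ge(N\Lambda^m)^{-1/3}$. Together with $\epsilon_{\rm tit}\ge N^{-1/2}$ and Theorem 4, this proves the lower bound in (i).

For the upper bound, apply Theorem 2 with $\epsilon=\max\{N^{-1/2},(N\Lambda^m)^{-1/3}\}$. At level $j$, let $b$ be the largest even integer not exceeding $\min\{m-2,j\}$. Draw a random window of $2^b$ cells and bisect it $b$ times, treating every reading as correct. Nominate the final cell if exactly $b/2$ readings were positive.

Let $v\le2^{j+1}$ be the number of possible windows, and let $s=\binom b{b/2}\ge2^b/(b+1)$. Then $\pi_c=s(1-\eta)^b/v$. A threshold outside the window produces each balanced sequence with probability $\kappa^b$. Each of the $2^b$ positions inside a window contains the threshold with probability at most $L(\mathbf X)2^{-j}$. For a given position, the probabilities of all reading sequences sum to one. Consequently,
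$$P(\hat c=c|\mathbf X)\le\frac{s\kappa^b+L(\mathbf X)2^{b-j}}v,$$
and
$$\frac{P(\hat c=c|\mathbf X)}{\pi_c^2}\le2(b+1)^2\Big[2^j\Lambda^{-b}+L(\mathbf X)\{2(1-\eta)^2\}^{-b}\Big].$$
The restriction on $\eta$ gives $2(1-\eta)^2\ge1$, and so $\Lambda\ge1/\kappa\ge2$. Since $b\ge\min\{m-3,j-1\}$,
$$2^j\Lambda^{-b}\le C\max\{\Lambda^{-m}/\epsilon,\,1\}\le CN\epsilon^2.$$
Finally, $1/\pi_c\le2^{j+1}(b+1)\le2(b+1)N\epsilon$. Thus (5) holds with $B=C(\log n)^2$, which proves (i).

For (ii), inequality (13) and Jensen's inequality give
$$\theta S(\mu)-D(\mu)\le E_\mu\log\frac{g_Y(Z)^{1+\theta}}{\kappa^\theta\mu(Z|Y)}\le\log\lambda(\theta).$$
Taking $\mu=\mu^*$ shows that $\lambda(\theta)\ge1$. Since $\min\{1,x\}\le x^\theta$, we obtain $G_{\rm pre}(\phi)\le\phi^\theta\lambda(\theta)^m$, and the first claim follows from (2). The second is (3), because $S(\mu^*)=\delta/2$. For the third, note that $\log\lambda(\theta)=\theta\delta/2+O(\theta^2)$. When $\rho\delta<1$, it follows that $\{1+\rho\log\lambda(\theta)\}/(2+\theta)<1/2$ for small $\theta>0$. ∎

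**Remarks**

1. Taking $\theta=1$ in (ii) shows that, up to logarithms, $m$ preplanned visits multiply the effective sample size by at most $\lambda(1)^m$. We always have $\lambda(1)<\Lambda$.

2. Table 1 lists the number of visits needed for the exponent $1/2$, as a multiple of $\log N$. Its last column is $1/\{2(\log2-H(\eta))\}$, where $H(\eta)$ is the binary entropy. This is the corresponding multiple for locating a uniform threshold to within $N^{-1/2}$ with probability tending to one (Horstein 1963; Burnashev and Zigangirov 1974). The entries are leading asymptotic coefficients and are not meant as finite-sample recommendations.

**Table 1.** Gain per visit, and visits needed per unit of $\log N$.

| $\eta$ | $\Lambda$ | $\lambda(1)$ | Titration, $1/(2\log\Lambda)$ | Preplanned, $1/\delta$ | Locating each threshold |
|---|---|---|---|---|---|
| 0.05 | 8.28 | 4.15 | 0.24 | 0.38 | 1.01 |
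| 0.10 | 5.40 | 2.73 | 0.30 | 0.57 | 1.36 |
| 0.20 | 3.20 | 1.70 | 0.43 | 1.20 | 2.59 |
| 0.25 | 2.60 | 1.44 | 0.52 | 1.82 | 3.82 |

## 7. Discussion

In the threshold model, the two kinds of adaptation raised by Qian have different worst-case value. Adapting to earlier patients leaves the minimax exponent unchanged. Repeated dosing can raise it from $1/3$ to $1/2$, and Theorem 1 identifies how much of that gain is due to titration.

The results need sharp and stable thresholds, no carryover, and a known error distribution. The designs place no safety constraint on doses within $[0,1]$, so they suit mild and reversible toxicities. Outside the case of Theorem 5(i), our titration bounds match only up to a subpolynomial factor. We have also not addressed the cost of maximizing (4) when $d$ is large. It would be useful to know the exponents when doses may only increase, and when error rates vary between patients.
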